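# A short proof of joint mean and covariance rates for unreplicated matrix-variate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hornstein, Fan, Shedden and Zhou estimate two group means and a Kronecker product covariance from a single data matrix, using the graphical lasso followed by generalized least squares. We give a short proof of their main theorem from two lemmas and the Hanson–Wright inequality. The key is one monotonicity inequality, which shows that the graphical lasso is consistent, sparse and stable. Stability also accounts for the dependence between the estimated weights and the data, which the original proof omits. The printed theorem needs two provisos, and we show by counterexample that neither can be removed: (i) the penalties must be small enough for consistency, as the original proof assumes; and (ii) with $n$ samples and $m$ variables, the stated rate for the mean holds when $n=O(m\log m)$, but needs a further term beyond that range. We supply this term.

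*Keywords:* two-group comparison, generalized least squares, graphical lasso, stability, Kronecker product

## 1 Introduction

In a gene expression study, correlation may be present among the samples as well as among the genes, and the whole experiment then amounts to one draw of a random matrix. Hornstein, Fan, Shedden and Zhou (2019), henceforth HFSZ, proposed a method for comparing two groups in this setting. They center the data within groups, estimate the row and column covariances by the Gemini method of Zhou (2014), and estimate the means again by generalized least squares (GLS). Their main result, Theorem 3 of that paper, gives rates of convergence for the covariance (Part I) and for the mean (Part II).

The original proof passes through twenty auxiliary statements and defers several steps to Zhou (2014) and Rothman et al. (2008). It also leaves one difficulty unresolved. Part II is obtained by applying a bound for deterministic GLS weights, conditionally on the estimated weights being accurate (HFSZ, Section E.2). But those weights are computed from the very column to which they are applied, and conditioning does not remove this dependence.

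### 1.1 Our approach and contributions

Our proof rests on three observations.

1. The true inverse correlation matrix satisfies the optimality conditions of the graphical lasso *exactly*, once the sample correlations are adjusted on the true edges. Consistency is therefore a case of Lipschitz continuity, which takes one line to prove. No expansion of the log determinant is needed.
2. The Gemini estimator of the Kronecker product factors into two evaluations of the same map. One deterministic lemma thus handles both factors and their inverses, in both norms.
3. The sparsity assumption splits the columns into small independent blocks. Resampling one block makes the weights independent of its columns, and the same Lipschitz inequality shows that the weights barely move.

The first two observations give Part I, and the third gives Part II. Proposition 2 shows that the two provisos in our statement are forced: without either one, the theorem is false.

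### 1.2 Related work

The only earlier proof we know is that of HFSZ. We follow it, and Zhou (2014), in bounding the entries of the Gram matrices by the Hanson–Wright inequality. The usual analysis of the graphical lasso is due to Rothman et al. (2008); see also Janková and van de Geer (2018). Chen, Xu and Zähle (2024, Theorem 4.2) use strong monotonicity to prove Lipschitz continuity of the version with a penalized diagonal, with a constant depending on the dimension and the penalty.

Several of our ideas have counterparts elsewhere. The first observation is a form of the principle that estimation error is controlled by the distance from the noise to a scaled subdifferential (Oymak and Hassibi, 2016). Counting selected coordinates through the optimality conditions is familiar for the lasso (Bickel, Ritov and Tsybakov, 2009). Resampling part of the data is the device of algorithmic stability (Bousquet and Elisseeff, 2002).

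That estimated weights can bias least squares under skewed errors is classical (Carroll and Cline, 1988), and this is the mechanism of our first counterexample. Cross-fitting avoids the dependence by changing the estimator, as in Zhou and Zhang (2026). Here the estimator is left as it is.

### 1.3 Notation and organization

For a matrix $M$, we write $\|M\|_2$ and $\|M\|_F$ for the operator and Frobenius norms, $\|M\|_{\max}$ for the largest absolute entry, and $\|M\|_1$ for the largest absolute column sum. The sum of all absolute entries is $|M|_1$, and $|M|_{1,\mathrm{off}}$ omits the diagonal. The number of nonzero entries off the diagonal is $|M|_{0,\mathrm{off}}$. We put $\langle M,N\rangle=\operatorname{tr}(M^TN)$ and $L=\log(m\vee n)$. Matrix square roots are symmetric.

Constants, including those in $\lesssim$ and $\asymp$, depend only on the subgaussian bound $K$, the eigenvalue bound $\kappa$, and a fixed exponent $d\ge2$. The constants in the proofs of HFSZ depend on the same quantities.

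Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2 Models and methods

**The model.** The $n$ samples form two groups $\mathcal G_1,\mathcal G_2$ of sizes $n_1,n_2$. Put $n_{\min}=n_1\wedge n_2$ and $n_{\rm ratio}=(n_1\vee n_2)/n_{\min}$, and let the columns of $D\in\mathbb R^{n\times2}$ be the group indicators. We observe
$$X=D\beta+\varepsilon\in\mathbb R^{n\times m},\qquad \varepsilon=B^{1/2}ZA^{1/2}.$$
The entries of $Z$ are independent, with mean $0$, variance $1$ and $\mathbb E\exp(Z_{ij}^2/K^2)\le2$. The matrices $A$ and $B$ are positive definite and scaled so that $\operatorname{tr}A=m$.

### 2.1 Covariance estimation

Let $S$ be positive semidefinite with positive diagonal, and let $\lambda>0$. Set $V=\operatorname{diag}(S)^{-1/2}$ and $\Gamma=VSV$, and define
$$\Theta=\operatorname*{arg\,min}_{\Psi\succ0}\big\{\langle\Gamma,\Psi\rangle-\log\det\Psi+\lambda|\Psi|_{1,\mathrm{off}}\big\},\qquad \mathrm{GL}_\lambda(S)=(V\Theta V)^{-1}.\tag{1}$$
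This is the graphical lasso applied to the correlations and then returned to the original scale.

### 2.2 Group centering method

Let $P$ be the orthogonal projection onto the column space of $D$, and let $Q=I-P$.

**Algorithm 1 (HFSZ).**

1. Center within groups: $R=QX=Q\varepsilon$.
2. Form the Gram matrices $S=RR^T/m$ and $T=mR^TR/\|R\|_F^2$.
3. Set $\widehat B=\mathrm{GL}_{\lambda_A}(S)$ and $\widehat A=\mathrm{GL}_{\lambda_B}(T)$.
4. Set $\widehat\beta=(D^T\widehat B^{-1}D)^{-1}D^T\widehat B^{-1}X$.

The estimator of $A\otimes B$ in HFSZ is $\mathrm{GL}_{\lambda_B}(R^TR)\otimes\mathrm{GL}_{\lambda_A}(RR^T)/\|R\|_F^2$. It equals $\widehat A\otimes\widehat B$, because $\mathrm{GL}_\lambda(aS)=a\,\mathrm{GL}_\lambda(S)$ for $a>0$.

## 3 Theoretical results

### 3.1 Rates of convergence for Algorithm 1

Put $s_A=|A^{-1}|_{0,\mathrm{off}}\vee1$ and $s_B=|B^{-1}|_{0,\mathrm{off}}\vee1$. Let $b$ be the size of the largest connected component in the graph of $A^{-1}$. That component has at least $b-1$ edges, so $b\le s_A\wedge m$. HFSZ make the following assumptions.

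**(A1)** As $m,n\to\infty$, $s_A=o(n/L)$ and $s_B=o\big((m/L)\wedge(n_{\min}^2/\|B\|_1^2)\big)$.

**(A2)** The eigenvalues of $A$ and $B$ lie in $[1/\kappa,\kappa]$.

They also require $\|A\|_F^2/\|A\|_2^2$ and $\|B\|_F^2/\|B\|_2^2$ to be at least $4L$, which we do not use. Assumption (A1) enters only through condition (3) below.

**Theorem 1.** *There are constants $C_0,c_0,C>0$ with the following property. Suppose that (A2) holds and that*
$$\lambda_A\ge C_0\Big(\sqrt{\frac Lm}+\frac{\|B\|_1}{n_{\min}}\Big),\qquad \lambda_B\ge C_0\sqrt{\frac Ln},\tag{2}$$
$$\delta:=\lambda_A\sqrt{s_B}+\lambda_B\sqrt{s_A}\le c_0.\tag{3}$$

**(I)** *With probability at least $1-C(m\vee n)^{-d}$, for both choices of sign,*
$$\|(\widehat A\otimes\widehat B)^{\pm1}-(A\otimes B)^{\pm1}\|_2\lesssim\|A^{\pm1}\|_2\|B^{\pm1}\|_2\,\delta,$$
$$\|(\widehat A\otimes\widehat B)^{\pm1}-(A\otimes B)^{\pm1}\|_F\lesssim\|A^{\pm1}\|_F\|B^{\pm1}\|_F\,\eta,$$
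*where $\eta=\lambda_A\sqrt{(s_B\vee n)/n}+\lambda_B\sqrt{(s_A\vee m)/m}$.*

**(II)** *With probability at least $1-Cm^{-d}$, for every column $j$,*
$$\|\widehat\beta_j-\beta_j\|_2\lesssim\frac1{\sqrt{n_{\min}}}\Big(\sqrt{\log m}+\frac{s_BL}{m}\sqrt{n_{\rm ratio}}+\frac{\sqrt{n(b+L)}}{m}\Big).\tag{4}$$
*If $n\lesssim m\log m$, or more generally if $n(b+L)\lesssim m^2\log m$, then on the same event*
$$\|\widehat\beta_j-\beta_j\|_2\lesssim\lambda_A\sqrt{\frac{n_{\rm ratio}\,s_B}{n_{\min}}}+\sqrt{\log m}\;\|(D^TB^{-1}D)^{-1}\|_2^{1/2}.\tag{5}$$

We prove Theorem 1 in Sections A–C.

**Remarks.** Part I and (5) are the conclusions of Theorem 3 of HFSZ. Their lower bounds on the penalties imply (2), since they carry further factors that are at least one and a further term in $\lambda_B$.

Under (A1), $\delta\to0$ whenever the penalties have the order shown in (2), so (3) holds automatically. The printed statement in HFSZ gives no upper bound on the penalties. Its proof, however, takes them of this order and uses $\delta=o(1)$ (see Theorem S9 and Section E there), and Theorem 3.1 of Zhou (2014) says so explicitly. Part II does not involve $\widehat A$, so for that part one may always take $\lambda_B=C_0\sqrt{L/n}$.

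The range $n\lesssim m\log m$ includes the genomic setting $n\le m$ for which the method was designed. In this range (4) is stronger than (5), because $s_BL/m\lesssim(\lambda_A\sqrt{s_B})^2$.

### 3.2 Necessity of the two provisos

**Proposition 2.** *There are sequences of models and penalties that satisfy all the printed hypotheses of Theorem 3 of HFSZ, with absolute constants $K$ and $\kappa$, and behave as follows.*

**(a)** *Let $m,n\to\infty$ in any way such that $n$ is even, $\log n=o(m)$ and $n/(m\log m)\to\infty$. The models can be chosen so that $\delta\to0$ and the right side of (5) is $o(m^{-1/2})$, while $\|\widehat\beta_1-\beta_1\|_2\gtrsim m^{-1/2}$ with probability tending to one.*

**(b)** *For any $C_*$, the models can be chosen so that $\delta\le1$, while the relative operator norm error of $(\widehat A\otimes\widehat B)^{-1}$ exceeds $C_*$ with probability tending to one.*

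We prove Proposition 2 in Section D.

**Remarks.** By (a), the threshold $m\log m$ is sharp. The bound (4) has order $m^{-1/2}$ in that example, so its last term is attained. By (b), the constant $c_0$ in (3) cannot even be raised to $1$.

## 4 Conclusion

Both parts of the theorem follow from the stability of the graphical lasso. Comparing the estimate with the truth gives the covariance rates, and comparing it with a resampled estimate gives the mean rate. HFSZ also study a second algorithm, in which the data select the columns to be group centered. We make no claim about their separate theorem on that algorithm.

---

# Supplement

## Outline

Section A states the concentration inequality and two lemmas. Section B derives Theorem 1 from them, and Section C proves the lemmas. Section D gives the counterexamples and is not needed for the theorem.

## A Preliminary results

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) in the following form. For $z=\operatorname{vec}Z$, a fixed square matrix $\Phi$ and $t>0$, with probability at least $1-2e^{-t}$,
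$$|z^T\Phi z-\operatorname{tr}\Phi|\lesssim\sqrt t\,\|\Phi\|_F+t\|\Phi\|_2 .$$
For fixed $M\in\mathbb R^{n\times n}$ and $N\in\mathbb R^{m\times m}$, take $\Phi=A^{1/2}N^TA^{1/2}\otimes B^{1/2}MB^{1/2}$. By (A2), with the same probability,
$$\big|\operatorname{tr}(M\varepsilon N\varepsilon^T)-\operatorname{tr}(MB)\operatorname{tr}(NA)\big|\lesssim\sqrt t\,\|M\|_F\|N\|_F+t\|M\|_2\|N\|_2.\tag{S1}$$
Replacing $M$ by $QMQ$ shows that (S1) also holds with $R$ and $QBQ$ in place of $\varepsilon$ and $B$.

Let $W$ be a fixed matrix with $n$ columns and rank at most $t$. Taking $M=W^TW$ and $N=e_je_j^T$ in (S1) gives, for the $j$th column $\varepsilon_j$ of $\varepsilon$,
$$\|W\varepsilon_j\|_2\lesssim\sqrt t\,\|W\|_2\quad\text{with probability at least }1-2e^{-t}.\tag{S2}$$

**Lemma S1.** *If (A2) holds and $L/(m\wedge n)$ is below a sufficiently small constant, then with probability at least $1-C(m\vee n)^{-d-1}$,*
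$$\|S-B\|_{\max}\lesssim\sqrt{L/m}+\|B\|_1/n_{\min},\qquad\|T-A\|_{\max}\lesssim\sqrt{L/n}.$$

The second lemma is deterministic, and in it $S$ is a generic input to (1).

**Lemma S2.** *There is $c=c(\kappa)>0$ with the following property. Let $\Sigma$ be a symmetric $p\times p$ matrix with eigenvalues in $[1/\kappa,\kappa]$. Put $s=|\Sigma^{-1}|_{0,\mathrm{off}}\vee1$, and suppose that $0<\lambda\sqrt s\le c$. Call $S\succeq0$ admissible if $\|S-\Sigma\|_{\max}\le c\lambda$.*

**(a)** *If $S$ is admissible, then $\widehat\Sigma=\mathrm{GL}_\lambda(S)$ has eigenvalues $\asymp1$, and*
$$\|\widehat\Sigma^{\pm1}-\Sigma^{\pm1}\|_2\lesssim\lambda\sqrt s,\qquad\|\widehat\Sigma^{\pm1}-\Sigma^{\pm1}\|_F\lesssim\lambda\sqrt{s\vee p}.$$

**(b)** *Put $H(S)=\mathrm{GL}_\lambda(S)^{-1}-\operatorname{diag}(S)^{-1}$. If $S$ and $S'$ are admissible, then*
$$|H(S)-H(S')|_1\lesssim s\,\|S-S'\|_{\max}.$$

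## B Proof of Theorem 1

Take $c_0=c\wedge 1$, with $c$ from Lemma S2, and then take $C_0$ large. By (2) and (3), $s_AL/n$ and $s_BL/m$ are at most $C_0^{-2}$. In particular $b,L\le m\wedge n$, and Lemma S1 applies. On its event, $S$ is admissible for $(B,\lambda_A)$ and $T$ is admissible for $(A,\lambda_B)$.

### B.1 Proof of Theorem 1, Part I

Both norms are multiplicative over Kronecker products. So if two factors have relative errors $x_1$ and $x_2$, their product has relative error at most $x_1+x_2+x_1x_2$.

By (A2), $\|A^{\pm1}\|_2\asymp\|B^{\pm1}\|_2\asymp1$, $\|A^{\pm1}\|_F\asymp\sqrt m$ and $\|B^{\pm1}\|_F\asymp\sqrt n$. Lemma S2(a) therefore gives $x_1+x_2\lesssim\delta$ in the operator norm and $x_1+x_2\lesssim\eta$ in the Frobenius norm. The term $x_1x_2$ is absorbed because $\eta\le\delta\le1$. $\square$

### B.2 Proof of Theorem 1, Part II

Fix $j$ and put $y=\varepsilon_j$. The matrix $U=D\operatorname{diag}(n_1,n_2)^{-1/2}$ has orthonormal columns, and
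$$\widehat\beta_j-\beta_j=\operatorname{diag}(n_1,n_2)^{-1/2}\,(U^T\widehat B^{-1}U)^{-1}\,U^T\widehat B^{-1}y.$$
The first factor has norm $n_{\min}^{-1/2}$, and the second has norm at most $\|\widehat B\|_2\lesssim1$. It remains to bound $u^T\widehat B^{-1}y$ for $u=n_k^{-1/2}\mathbf 1_{\mathcal G_k}$, $k=1,2$. Each estimate below fails with probability $O(m^{-d-1})$, which allows a final union bound over $j$ and $k$.

Let $J$ be the component of $j$ in the graph of $A^{-1}$. Then $A^{-1}$, and hence $A^{1/2}$, is block diagonal with respect to $J$ and its complement. Form $Z'$ by replacing the columns of $Z$ in $J$ with independent copies, and let primes denote quantities computed from $Z'$.

The matrix $Z'$ has the law of $Z$, so by Lemma S1 we may assume that $S'$ is also admissible. It is independent of $y$, since $y$ involves only the columns of $Z$ in $J$. Moreover, $R$ and $R'$ agree outside the columns in $J$. Thus $m(S-S')=RNR^T-R'NR'^T$, where $N$ is the coordinate projection onto $J$. Apply (S1) to both terms, whose means cancel. For fixed $M$, with probability at least $1-4e^{-t}$,
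$$m\,|\operatorname{tr}(M(S-S'))|\lesssim\sqrt{bt}\,\|M\|_F+t\|M\|_2.\tag{S3}$$

Setting $v_i=u_iy_i/(S_{ii}S'_{ii})$, we decompose
$$u^T\widehat B^{-1}y=\underbrace{u^T(\widehat B')^{-1}y}_{\rm I}+\underbrace{u^T\big(H(S)-H(S')\big)y}_{\rm II}+\underbrace{\sum_{i\in\mathcal G_k}v_i(S'_{ii}-S_{ii})}_{\rm III}.$$

**Term I.** Condition on $Z'$ and apply (S2) with $W=u^T(\widehat B')^{-1}$ and $t\asymp\log m$. This gives $|\mathrm I|\lesssim\sqrt{\log m}$.

**Term II.** Apply (S2) and (S3) to individual entries with $t\asymp L$. A union bound gives $\|y\|_\infty\lesssim\sqrt L$ and
$$\|S-S'\|_{\max}\lesssim(\sqrt{bL}+L)/m\lesssim\sqrt{nL}/m.$$
By Lemma S2(b),
$$|\mathrm{II}|\le\|u\|_\infty\,|H(S)-H(S')|_1\,\|y\|_\infty\lesssim\frac{s_BL}{m}\sqrt{n_{\rm ratio}}.$$

**Term III.** For fixed $w\in\mathbb R^{\mathcal G_k}$, (S3) with a diagonal $M$ gives
$$m\Big|\sum_{i\in\mathcal G_k} w_i(S_{ii}-S'_{ii})\Big|\lesssim\sqrt{bt}\,\|w\|_2+t\|w\|_\infty .$$
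The right side is a norm of $w$, so its unit ball has a $1/2$-net, in that norm, of at most $5^{n_k}$ points. Take $t=C(n_k+L)$ and a union bound over the net. By linearity, the inequality then holds for all $w$ simultaneously with twice the constant. In particular, it holds for $w=v$.

By (S2), $\|y_{\mathcal G_k}\|_2\lesssim\sqrt t$. Since $S_{ii},S'_{ii}\asymp1$, we have $\|v\|_2\lesssim\sqrt{t/n_k}$ and $\|v\|_\infty\lesssim\sqrt{L/n_k}$. Using $b+L\le 2n$, we obtain
$$|\mathrm{III}|\lesssim\frac{(n_k+L)\sqrt{b+L}}{m\sqrt{n_k}}\lesssim\frac{\sqrt{n(b+L)}}m+\frac Lm\sqrt{n_{\rm ratio}}.$$

Adding the three terms proves (4).

If $n(b+L)\lesssim m^2\log m$, the first term of (4) absorbs the last. This condition holds when $n\lesssim m\log m$, because $b+L\le2m$. Finally, $s_BL/m\le\lambda_A^2s_B\le\lambda_A\sqrt{s_B}$, and $D^TB^{-1}D\preceq\kappa D^TD$ gives $\|(D^TB^{-1}D)^{-1}\|_2\ge1/(\kappa n_{\min})$. This proves (5). $\square$

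## C Proofs of the lemmas

### C.1 Proof of Lemma S1

We apply (S1) to $R$ with $t=(d+3)L$, and take a union bound over entries.

The choice $M=e_je_i^T$, $N=I/m$ gives $\|S-QBQ\|_{\max}\lesssim\sqrt{L/m}$. Each entry of $PB$ is the average of a column of $B$ over a group, so it has magnitude at most $\|B\|_1/n_{\min}$. The entries of $PBP$ are averages of those of $PB$. Hence $\|QBQ-B\|_{\max}\le3\|B\|_1/n_{\min}$, which proves the first bound.

Next put $\tau=\operatorname{tr}(QBQ)\asymp n$. The choice $M=I/\tau$, $N=e_ie_j^T$ gives $\|R^TR/\tau-A\|_{\max}\lesssim\sqrt{L/n}$. Since $\operatorname{tr}A=m$, the average diagonal entry of $R^TR/\tau$ is $1+O(\sqrt{L/n})$. Dividing $R^TR/\tau$ by this average produces $T$, and the second bound follows. $\square$

### C.2 Proof of Lemma S2

**The monotonicity inequality.** With $E=\Theta^{-1}-\Gamma$, the optimality conditions for (1) are
$$E_{ii}=0,\qquad|E_{ij}|\le\lambda,\qquad E_{ij}=\lambda\operatorname{sign}\Theta_{ij}\ \text{ if }i\ne j\text{ and }\Theta_{ij}\ne0.\tag{S4}$$
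Let $(\Gamma,\Theta)$ and $(\Gamma',\Theta')$ be any two pairs of symmetric matrices that satisfy (S4), with $\Theta,\Theta'\succ0$. Put $\Delta=\Theta-\Theta'$. Then $(E_{ij}-E'_{ij})\Delta_{ij}\ge0$ for all $i,j$. Summing over $i,j$ and using $\Theta'^{-1}-\Theta^{-1}=\Theta'^{-1}\Delta\Theta^{-1}$, we get
$$\langle\Gamma'-\Gamma,\Delta\rangle\ \ge\ \|\Theta'^{-1/2}\Delta\Theta^{-1/2}\|_F^2\ \ge\ \frac{\|\Delta\|_F^2}{\|\Theta\|_2\|\Theta'\|_2}.\tag{S5}$$

**Part (a).** Put $V_0=\operatorname{diag}(\Sigma)^{-1/2}$ and $\Theta_0=(V_0\Sigma V_0)^{-1}$. Both have eigenvalues $\asymp1$, and $\Theta_0$ has the support of $\Sigma^{-1}$.

For small $c$, admissible matrices have bounded entries and diagonal entries bounded away from zero. On the admissible set, $V$ and $\Gamma$ are therefore $O(1)$-Lipschitz functions of $S$ in $\|\cdot\|_{\max}$. Decreasing $c$ if necessary, we have
$$\|V-V_0\|_2\le\lambda,\qquad\|\Gamma-\Theta_0^{-1}\|_{\max}\le\lambda/2.\tag{S6}$$

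Define $\Gamma_0$ to equal $\Theta_0^{-1}-\lambda\operatorname{sign}\Theta_0$ on the off-diagonal support of $\Theta_0$, and to equal $\Gamma$ elsewhere. Both $\Gamma$ and $\Theta_0^{-1}$ have unit diagonal. So by (S6), the pair $(\Gamma_0,\Theta_0)$ satisfies (S4), and $\|\Gamma-\Gamma_0\|_F\le2\lambda\sqrt s$. For $x=\|\Theta-\Theta_0\|_F$, (S5) and the Cauchy–Schwarz inequality give
$$x\le2\lambda\sqrt s\,\|\Theta_0\|_2\,(\|\Theta_0\|_2+x).$$
For small $c$ it follows that $x\lesssim\lambda\sqrt s$. Hence $\Theta$, and with it $\widehat\Sigma$, has eigenvalues $\asymp1$.

Now write
$$\widehat\Sigma^{-1}-\Sigma^{-1}=V(\Theta-\Theta_0)V+(V\Theta_0V-V_0\Theta_0V_0).$$
The first term is $O(\lambda\sqrt s)$ in both norms. By (S6), the second is $O(\lambda)$ in the operator norm, and hence $O(\lambda\sqrt p)$ in the Frobenius norm. The identity $\widehat\Sigma-\Sigma=\widehat\Sigma(\Sigma^{-1}-\widehat\Sigma^{-1})\Sigma$ transfers both bounds to $\widehat\Sigma-\Sigma$.

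**Part (b).** If $i\neq j$ and $\Theta_{ij}\ne0$, then (S4) and (S6) force $|(\Theta^{-1}-\Theta_0^{-1})_{ij}|\ge\lambda/2$. Since $\|\Theta^{-1}-\Theta_0^{-1}\|_F^2\lesssim x^2\lesssim\lambda^2s$, there are $O(s)$ such pairs. If row $i$ contains none of them, then $\Theta_{ii}=1/(\Theta^{-1})_{ii}=1$. Thus $\Theta-I$ has $O(s)$ nonzero entries.

The same holds for the solution $\Theta'$ computed from $S'$, so $\Delta=\Theta-\Theta'$ also has $O(s)$ nonzero entries. Put $r=\|S-S'\|_{\max}$. By Cauchy–Schwarz and (S5),
$$|\Delta|_1^2\lesssim s\|\Delta\|_F^2\lesssim s\,\|\Gamma-\Gamma'\|_{\max}|\Delta|_1\lesssim sr\,|\Delta|_1 ,$$
so $|\Delta|_1\lesssim sr$. Finally, $H(S)=V(\Theta-I)V$, and hence
$$H(S)-H(S')=V\Delta V+\big[V(\Theta'-I)V-V'(\Theta'-I)V'\big].$$
Here $|V\Delta V|_1\lesssim sr$, and the bracket has $O(s)$ nonzero entries, each of size $O(r)$. $\square$

## D Proof of Proposition 2

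In both examples $n_1=n_2$, and the stable rank condition of HFSZ follows from (A2) and $L=o(m\wedge n)$. Unless specified otherwise, each penalty is a large constant multiple of its lower bound in (2). Since $\|B\|_1/n_{\min}\lesssim n^{-1/2}$, these penalties also meet the lower bounds of HFSZ.

### D.1 Proof of part (a)

Let $B=I$, and let the entries of $Z$ share a fixed bounded law with mean $0$, variance $1$ and third moment $\mu>0$. Put $f=(0,1,\dots,1)^T/\sqrt{m-1}$ and
$$A=a\big(I-\tfrac12(e_1f^T+fe_1^T)\big)^{-1},$$
where $a\asymp1$ is chosen so that $\operatorname{tr}A=m$. The eigenvalues of $A$ are $2a$ on $e_1+f$, $2a/3$ on $e_1-f$, and $a$ on their orthogonal complement. Also $s_A=2(m-1)=o(n/L)$, because $n/(m\log m)\to\infty$ implies $n/(m\log n)\to\infty$. Thus (A1) and (A2) hold, $\delta\to0$, and the right side of (5) is $O(\sqrt{\log m/n})=o(m^{-1/2})$.

By Lemma S1 and (S4), $\widehat B=\operatorname{diag}(S)$ with probability tending to one, and $\max_i|S_{ii}-1|=o_P(1)$. Write $y=\varepsilon_1$, and let $\operatorname{av}$ denote the average over $i\in\mathcal G_1$. The first coordinate of $\widehat\beta_1-\beta_1$ is then $\operatorname{av}(y_i/S_{ii})/\operatorname{av}(1/S_{ii})$, and the denominator tends to one in probability.

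Let $w_i=m^{-1}\sum_j\varepsilon_{ij}^2$. The pairs $(y_i,w_i)$ are i.i.d., and integrating the tail bound (S1) gives $\mathbb E(w_i-1)^4\lesssim m^{-2}$. Centering subtracts from every row in $\mathcal G_1$ the same vector, whose expected squared norm is $m/n_1$. Hence $\max_{i\in\mathcal G_1}|\sqrt{S_{ii}}-\sqrt{w_i}|=O_P(n^{-1/2})$. The identity $1/w=2-w+(w-1)^2/w$ now gives
$$\operatorname{av}(y_i/S_{ii})=\operatorname{av}\big(y_i(2-w_i)\big)+O_P(m^{-1}+n^{-1/2})=-\mathbb E(y_1w_1)+o_P(m^{-1/2}).$$

By independence of the entries of $Z$,
$$\mathbb E(y_1w_1)=\frac\mu m\sum_{k=1}^m(A^{1/2})_{k1}A_{kk}.$$
This is $\asymp m^{-1/2}$, because $A_{kk}\asymp1$ and
$$2A^{1/2}e_1=\big(\sqrt{2a}+\sqrt{2a/3}\big)e_1+\big(\sqrt{2a}-\sqrt{2a/3}\big)f.\qquad\square$$

### D.2 Proof of part (b)

We choose a badly conditioned solution of (S4) and work backward to a well conditioned input.

Fix a large prime $q$, and choose $r=\lfloor q/4\rfloor$ lines through the origin of $\mathbb F_q^2$. Join two distinct points when their difference lies on one of these lines, and let $M$ be the adjacency matrix. Its eigenvalue on $\mathbf 1$ is $r(q-1)$. A nontrivial additive character is trivial on at most one of the lines, so every other eigenvalue is $q-r$ or $-r$.

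Put $\Theta_*=\alpha(I+M/(2q))$. By translation invariance its inverse has constant diagonal, and a choice $\alpha\asymp1$ makes this diagonal equal to one. Then $\Theta_*$ has an eigenvalue $\asymp q$ on $\mathbf 1$, and its other eigenvalues are $\asymp1$. Define
$$\Sigma=\Theta_*^{-1}+q^{-2}(\mathbf 1\mathbf 1^T-I-2M).$$
The added matrix has zero diagonal, eigenvalue $1/2+O(1/q)$ on $\mathbf 1$, and eigenvalues $O(1/q)$ on $\mathbf 1^\perp$. So $\Sigma$ is a correlation matrix with eigenvalues $\asymp1$, uniformly in large $q$. By construction, $(\Sigma,\Theta_*)$ satisfies (S4) with $\lambda=q^{-2}$.

Now take Gaussian $Z$, $A=I$, $B=\Sigma\oplus I$ and $\lambda_A=q^{-2}$, and let $m=n\to\infty$ with $q$ fixed. Assumptions (A1) and (A2) hold, and (2) holds for large $n$. Since $s_B\le q^4-q^2$ and $\lambda_B\to0$, we eventually have $\delta\le1$.

By Lemma S1, $\|S-B\|_{\max}=o_P(1)$. With probability tending to one, (S4) then shows that the minimizer in (1) is $\Theta_1\oplus I$, where $\Theta_1$ is the minimizer for the leading $q^2\times q^2$ block $\Gamma_1$ of $\Gamma$. By (S5), $x=\|\Theta_1-\Theta_*\|_F$ satisfies
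$$x\le\|\Gamma_1-\Sigma\|_F\,\|\Theta_*\|_2\,(\|\Theta_*\|_2+x),$$
so $x=o_P(1)$. Hence $\|\widehat B^{-1}\|_2$ tends in probability to $\|\Theta_*\|_2\asymp q$.

Finally, (S4) gives $\operatorname{tr}\widehat A=\operatorname{tr}T=m$, so $\|\widehat A^{-1}\|_2\ge1$. The relative error of $(\widehat A\otimes\widehat B)^{-1}$ is therefore $\gtrsim q$ with probability tending to one, and this exceeds $C_*$ when $q$ is large. $\square$
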